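# Robust Discrete Optimization Under Uncorrelated Ellipsoidal Uncertainty: Four Nominal Problems Suffice for Most Large Random Instances of Fixed Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Sim proposed a Frank-Wolfe type algorithm for robust 0-1 optimization under uncorrelated ellipsoidal uncertainty. They proved only local optimality, but observed that a few iterations almost always find the global optimum. We prove this behavior for random data. Consider any feasible set whose solutions select exactly $k$ of $n$ elements. Suppose that the costs are arbitrary up to independent normal noise, and that the variances are independent, lie in a fixed positive interval and have a common mean. For fixed radius and noise level, with probability $1-O((\ln n)^{3/2}k^{-1/4})$ the algorithm returns the exact robust optimum after at most four nominal problems. For matroids, a similar result holds with arbitrary variances in such an interval and independent costs of bounded density. For arbitrary feasible sets and variances under normal cost noise, provided every solution has positive variance, we give an exact algorithm that solves $O(\sqrt{1+\kappa}\,\log(n+\kappa))$ nominal problems in expectation. Here $\kappa$ is an explicit ratio of risk to noise.

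## 1 Introduction

Under an ellipsoidal uncertainty set with uncorrelated data, the robust counterpart of a 0-1 problem minimizes $c'x+\Omega\sqrt{d'x}$. Bertsimas and Sim [4] reduce it to a parametric family of nominal problems and propose to solve it by successive linearization. In their experiments on uniform matroids with 200 to 20,000 elements, the average number of iterations stays between 5.7 and 7.1. At least 94% of the instances in every group are solved to proven optimality. Related parametric methods are used in scheduling [14]; see Buchheim and Kurtz [6] for a survey.

The available theory predicts much more work. Nikolova et al. [12] give an exact algorithm of complexity $n^{O(\log n)}$ for shortest paths, and Nikolova [11] gives an approximation scheme for general problems. For perturbed data, Nikolova et al. [12] and Kelner and Nikolova [8] obtain polynomial expected running times, and Beier et al. [2] bound the expected number of Pareto optimal solutions by a polynomial. These analyses of exact methods count all solutions of the parametric problem. They do not explain why a local method needs only a few of them, or why its answer is globally optimal. We know of no earlier constant or logarithmic bound for general feasible sets.

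We prove the following.

**(a)** Let all feasible solutions have $k$ elements, let the costs have independent normal noise, and let the variances be independent with a common mean and a fixed positive range. If $k$ is large compared with $(\ln n)^6$, then with high probability the local optimum is unique and the algorithm of [4] finds it with four nominal problems. The feasible set is otherwise arbitrary, so spanning trees, assignments and traveling salesman tours are all covered.

**(b)** For matroids of rank proportional to $n$, the same conclusion holds for arbitrary variances in a fixed positive range and independent costs of bounded density. This includes the random model of the matroid experiments in [4].

**(c)** For arbitrary feasible sets and variances under normal cost noise, with every solution of positive variance, the algorithm solves $O((1+\kappa)\log(n+\kappa))$ nominal problems in expectation from either extreme starting point. A bisection method finds the global optimum with $O(\sqrt{1+\kappa}\log(n+\kappa))$. The parameter $\kappa$ is defined in Eq. (6).

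These results fall short of deciding the worst case complexity question left open in [4], since they all require random data. Without randomness, we show that the algorithm can take $2^{\Theta(\sqrt n)}$ iterations.

Our counting argument exposes one cost at a time, as in the isolation lemmas of Mulmuley et al. [10] and Beier and Vöcking [3]. The additional observation is that the $i$th iterate takes at most $2^i$ values as one cost varies.**Structure of the paper.** Section 2 states the problem and the worst case example. Section 3 develops the structural results. Section 4 proves (a) and (b), and Sections 5 and 6 prove (c). Section 7 concludes.

## 2 Formulation and Worst Case Behavior

Let $n\ge2$, $X\subseteq\{0,1\}^n$, $d\ge0$ and $\Omega>0$. We assume that bounds $0<\underline w\le d'x\le\overline w$, valid for all $x\in X$, are given. The robust problem is

$$G^*=\min_{x\in X}G(x),\qquad G(x)=c'x+\Omega\sqrt{d'x}.\tag{1}$$

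Let $\eta(w)=\Omega/(2\sqrt w)$, $\underline\theta=\eta(\overline w)$ and $\overline\theta=\eta(\underline w)$. A *call* at $\theta$ solves the nominal problem

$$V(\theta)=\min_{x\in X}(c+\theta d)'x.$$

Let $x(\theta)$ be an optimal solution of smallest variance $d'x$, and put

$$w(\theta)=d'x(\theta),\qquad T(\theta)=\eta(w(\theta)).$$

The function $w$ is the right derivative of the concave function $V$. Hence $w$ is a nonincreasing step function and $T$ is a nondecreasing one. Their jumps are the *breakpoints*. A solution $x$ is *locally optimal* if it solves the nominal problem at $\theta=\eta(d'x)$.

Expanding the square verifies that, for $\theta>0$,

$$(c+\theta d)'x+\frac{\Omega^2}{4\theta}=G(x)+\frac{\Omega^2}{4\theta}\left(1-\frac{\theta}{\eta(d'x)}\right)^2.\tag{2}$$

This is the variational form of the square root used in [4] and by Atamtürk and Gómez [1]. With $H(\theta)=V(\theta)+\Omega^2/(4\theta)$, it implies that $G(x)\le H(\theta)$ whenever $x$ is nominally optimal at $\theta$. It also implies that $G^*=\min_{\theta>0}H(\theta)$ and that every optimal solution of (1) is locally optimal.

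**Algorithm 1** *The Frank-Wolfe type algorithm of [4].*

**Input:** $c,d,\Omega$, a starting point $\theta_0$, and a routine for the nominal problem.

**Output:** A locally optimal solution.

**Algorithm:**

1. For $i=1,2,\dots$, make a call at $\theta_{i-1}$ and set $\theta_i=T(\theta_{i-1})$.
2. At the first $i\ge2$ with $\theta_i=\theta_{i-1}$, output $x(\theta_{i-1})$.

The next example uses the projection of a 0-1 polytope onto a parabola; see Kortenkamp et al. [9].

**Proposition 1** *For every $m\ge1$, there is an instance with $n=1+m(m+1)/2$ on which Algorithm 1, started at $\underline\theta$, makes $2^m$ calls.*

**Proof :** Let $B=2^m$, and let $X$ consist of the vectors $(1,z,(z_iz_j)_{i<j})$ with $z\in\{0,1\}^m$. The number $y=B+\sum_i2^{i-1}z_i$ ranges over $B,\dots,2B-1$. Both $y$ and $y^2$ are linear on $X$, and $y^2$ has positive coefficients. Choose

$$d'x=y^2,\qquad c'x=(0.7/B-1)y,\qquad\Omega=1,\qquad\overline w=(2B-1)^2.$$

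By (2), the call at $1/(2y_0)$ minimizes $0.7y/B+(y-y_0)^2/(2y_0)$. The real minimizer lies below $y_0$ by $0.7y_0/B\in[0.7,1.4)$. The call therefore returns $y_0-1$ if $y_0>B$, and $B$ if $y_0=B$. ■

## 3 Structural Results

From now on we assume that, given $d$, the costs $c_j$ are independent with densities $p_j$.

With probability one, the line $\{c+\theta d\}$ misses the normal cone of every face of $\mathrm{conv}(X)$ of dimension at least two. It also misses that of every edge orthogonal to $d$. Thus, the nominal optimum is unique except at breakpoints, and at a breakpoint $\tau$ exactly two adjacent vertices $x^-,x^+$ are optimal. We write

$$\Delta(\tau)=|d'(x^--x^+)|>0,\qquad m(\tau)=\|x^--x^+\|_1,$$

and say that $j$ *flips* at $\tau$ if $x_j^-\ne x_j^+$. With probability one, none of the finitely many numbers $\eta(d'x)$ is a breakpoint. Locally optimal solutions then correspond one to one to fixed points of $T$.

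We call a quantity *$j$-free* if it depends only on $d$ and on the costs other than $c_j$. Coordinates that are constant on $X$ never flip, and we ignore them. For any other $j$, let $x^{j,0}(\theta)$ and $x^{j,1}(\theta)$ be nominal optima of smallest variance subject to $x_j=0$ and $x_j=1$, respectively. They can be chosen $j$-free, and so the threshold

$$u_j(\theta)=c_j+(c+\theta d)'\bigl(x^{j,0}(\theta)-x^{j,1}(\theta)\bigr)$$

is $j$-free as well. We have $x_j(\theta)=1$ if $c_j<u_j(\theta)$, and $x_j(\theta)=0$ if $c_j>u_j(\theta)$.

**Lemma 1** *For each $j$, let $h_j$ be a nonnegative $j$-free function. Then*

$$E\sum_\tau\ \sum_{j\text{ flips at }\tau}\frac{h_j(\tau)}{\Delta(\tau)}\ \le\ \sum_jE\int h_j(\theta)\,p_j(u_j(\theta))\,d\theta.\tag{3}$$

*In particular, for fixed $d$, the expected number of breakpoints in a fixed interval $I$ is at most $|I|\sum_jd_j\sup p_j$.*

**Proof :** Suppose that $j$ flips at $\tau$. Then $x^{j,0}$ and $x^{j,1}$ coincide with the two solutions $x^\pm$ in a neighborhood of $\tau$. Hence $u_j(\tau)=c_j$, and the slope of $u_j$ at $\tau$ has absolute value $\Delta(\tau)$. Fix the $j$-free data and integrate over $c_j$. On each linear piece of $u_j$ with nonzero slope, substitute $c_j=u_j(\theta)$. The Jacobian cancels $1/\Delta$, and summing over $j$ gives (3).

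For the last statement, take $h_j=d_j\mathbf 1_I$ and use $\sum_{j\text{ flips at }\tau}d_j\ge\Delta(\tau)$. ■

The intervals visited by Algorithm 1 depend on $c$. We next show that this dependence costs only a factor of two per iteration. Let $\beta=\Omega/(4\underline w^{3/2})$, which is a Lipschitz constant of $\eta$ on $[\underline w,\infty)$.

**Proposition 2** *Suppose that $d_j\le1$ for all $j$. Let $J\subseteq[q_0-\rho_0,q_0+\rho_0]$ be a fixed closed interval containing $q_0$. Let $\pi_j\ge0$ be $j$-free, with $\sum_jE\pi_j\le\Lambda$. Let $\mathcal E$ be an event on which:*

*(i) $T(J)\subseteq J$;*

*(ii) $\Delta(\tau)^2\le L\,m(\tau)$ for every breakpoint $\tau\in J$;*

*(iii) $p_j(c_j)\le\pi_j$ for every $j$ that flips at a breakpoint in $J$.*

*Put $\chi=\beta L\Lambda$ and let $r\ge1$ be an integer. Outside a subset of $\mathcal E$ of probability at most*

$$2^{r+2}(\Lambda\rho_0\chi^r)^{1/(r+1)},\tag{4}$$

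*the following holds on $\mathcal E$: the map $T$ has exactly one fixed point in $J$, and from every $\theta_0\in J$ Algorithm 1 stops there after at most $r+2$ calls.*

**Proof :** Let $q_{i+1}=T(q_i)$. Fix the $j$-free data. For each $\theta$, the value $w(\theta)$ is one of the two numbers $d'x^{j,0}(\theta)$ and $d'x^{j,1}(\theta)$. By induction, $q_i$ belongs to a $j$-free set $Q_{ij}$ of at most $2^i$ points.

For a parameter $\lambda>0$, define

$$\rho_i=\rho_0(\lambda\chi)^i,\qquad J_i=J\cap[q_i-\rho_i,q_i+\rho_i],\qquad S_i=\sum_{\tau\in J_i}\frac{m(\tau)}{\Delta(\tau)}.$$

Let $h_j$ be the indicator of those $\theta$ that lie within $\rho_i$ of $Q_{ij}$ and satisfy $p_j(u_j(\theta))\le\pi_j$. On $\mathcal E$, condition (iii) gives $h_j(\tau)=1$ whenever $j$ flips at $\tau\in J_i$. Lemma 1 yields

$$E[\mathbf 1_{\mathcal E}S_i]\le2^{i+1}\rho_i\Lambda.$$

By Markov's inequality, the bounds

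$$S_i\le\lambda\rho_i\Lambda\quad(0\le i<r),\qquad S_r<1\tag{5}$$

hold on $\mathcal E$ outside a set of probability at most $2^{r+1}(1/\lambda+\Lambda\rho_0\lambda^r\chi^r)$. The choice $\lambda^{r+1}=1/(\Lambda\rho_0\chi^r)$ makes this equal to (4).

Assume $\mathcal E$ and (5). By (ii), $\Delta(\tau)\le Lm(\tau)/\Delta(\tau)$. For $i<r$, the map $T$ therefore varies on $J_i$ by at most $\beta LS_i\le\rho_{i+1}$. Since $q_i\in J_i$, we obtain $T(J_i)\subseteq J_{i+1}$.

Every breakpoint has $m(\tau)/\Delta(\tau)\ge1$, so $J_r$ contains no breakpoint. It follows that the iterate $T^{r+1}$ takes a single value $\theta^*$ on $J=J_0$. By (i), $\theta^*$ is a fixed point, and it is the only one in $J$. Every run started in $J$ has $\theta_{r+1}=\theta_{r+2}=\theta^*$. ■

## 4 A Constant Number of Nominal Problems

In this section every $x\in X$ has exactly $k$ ones, and $d_j\in[\alpha,1]$ for some $\alpha>0$. We take $\underline w=\alpha k$ and $\overline w=k$.

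### 4.1 Feasible Sets of Fixed Cardinality

**Theorem 1** *Let the $c_j$ be independent and normal, with arbitrary means and variance $\sigma^2>0$. Let the $d_j\in[\alpha,1]$ have a common mean and be independent of each other and of $c$. There is a constant $C$, depending only on $\alpha$ and $\Omega/\sigma$, such that for every integer $r\ge1$ the following holds with probability at least*

$$1-C\,2^r(\ln n)^{3/2}\,k^{-r/(2r+2)}.$$

*Problem (1) has exactly one locally optimal solution, and from every $\theta_0\in[0,\overline\theta]$ Algorithm 1 returns the global optimum after at most $r+3$ calls.*

For $r=1$ we obtain four calls, with failure probability $O((\ln n)^{3/2}k^{-1/4})$.

Dividing $c$ and $\Omega$ by $\sigma$, we may assume that $c=\bar c+g$ with $g$ standard normal. Let $\mu$ be the common mean of the $d_j$, let $e$ be the vector of ones, and put $\gamma=\sqrt{6\ln n}$. We may also assume that $k$ is at least a large constant times $(\ln n)^3$, since otherwise the bound is vacuous for suitable $C$. In particular, $\overline\theta\le1$. Define

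$$L=\left(\gamma+\frac{\Omega(\gamma+2)}{\sqrt{2\alpha}}\right)^2=O(\ln n).$$

The next lemma says that the noise hides the variances from the nominal problem.

**Lemma 2** *Fix $\theta\in[0,\overline\theta]$. Let $v\in\{-1,0,1\}^n$ be a function of $c+\theta d$, with $\|v\|_1\le2k$. Then*

$$\Pr\bigl((d'v-\mu e'v)^2>L\|v\|_1\bigr)\le2n^{-2}.$$

**Proof :** Let $a=g+\theta d$. Except with probability $ne^{-\gamma^2/2}=n^{-2}$, we have $|a_j|\le\gamma+1$ for all $j$. Condition on such an $a$. Then $v$ is fixed, and the $d_j$ remain independent. The conditional law of $d_j$ is its original law reweighted by

$$\exp(\theta a_jd_j-\theta^2d_j^2/2).$$

The exponent varies by at most $\theta(\gamma+2)$ over $d_j\in[0,1]$. Multiply it by $t\in[0,1]$. The derivative in $t$ of the reweighted mean is the covariance of $d_j$ with the exponent, and has absolute value at most $\theta(\gamma+2)$. Hence $|E[d_j\mid a]-\mu|\le\theta(\gamma+2)$.

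Let $m=\|v\|_1$. By Hoeffding's inequality [7], except with conditional probability $2e^{-2\gamma^2}\le n^{-2}$,

$$|d'v-\mu e'v|\le m\theta(\gamma+2)+\gamma\sqrt m\le\sqrt{Lm}.$$

The last step uses $\theta\sqrt m\le\overline\theta\sqrt{2k}=\Omega/\sqrt{2\alpha}$. ■

**Proof of Theorem 1 :** Let $\mathcal E$ be the event on which:

1. $|g_j|\le\gamma$ for all $j$;
2. $|w(\theta)-\mu k|\le\sqrt{Lk}$ for all $\theta\in[0,\overline\theta]$;
3. $\Delta(\tau)^2\le Lm(\tau)$ for all breakpoints $\tau\in[0,\overline\theta]$.

The first condition fails with probability at most $n^{-2}$. Since $w$ is monotone, the second need only be checked at $0$ and $\overline\theta$, which almost surely are not breakpoints. By Lemma 2 with $v=x(\theta)$, it fails with probability at most $4n^{-2}$.

For the third, put $v=x^{j,0}(\theta)-x^{j,1}(\theta)$, and let $h_j(\theta)$ indicate that $\theta\in[0,\overline\theta]$ and $(d'v)^2>L\|v\|_1$. For fixed $\theta$, the vector $v$ is almost surely determined by $c+\theta d$. Moreover $e'v=0$, because the cardinality is fixed. Lemma 2 gives $Eh_j(\theta)\le2n^{-2}$. A breakpoint violating the third condition contributes $m(\tau)/\Delta(\tau)\ge1$ to the left side of (3). Since $p_j\le1$ and $\overline\theta\le1$, the right side is at most $2/n$. We conclude that $\Pr(\mathcal E)\ge1-O(1/n)$.

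We apply Proposition 2 with

$$q_0=\eta(\mu k),\qquad\rho_0=\beta\sqrt{Lk},\qquad J=[q_0-\rho_0,q_0+\rho_0]\cap[0,\overline\theta].$$

On $\mathcal E$, the second condition gives $T([0,\overline\theta])\subseteq J$. Thus (i) holds, and (ii) is the third condition.

It remains to verify (iii) with $\Lambda$ roughly of order $k$, even when $n$ is much larger. Suppose that $\mathcal E$ holds and that $j$ flips at $\tau\in J$. Both solutions $x^\pm$ are optimal at $\tau$. Comparing them with $x(q_0)$ gives

$$0\le(c+q_0d)'x^\pm-V(q_0)\le|q_0-\tau|\,|d'x^\pm-w(q_0)|\le\epsilon,$$

where $\epsilon=2\rho_0\sqrt{Lk}=O(\ln n/\sqrt k)$. At $q_0$, the optimal values subject to $x_j=0$ and to $x_j=1$ therefore differ by at most $\epsilon$. In other words, $|g_j-z_j|\le\epsilon$, where $z_j=u_j(q_0)-\bar c_j$ is $j$-free. By our assumption on $k$, we have $(\gamma+1)\epsilon\le\ln2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We obtain

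$$p_j(c_j)=\phi(g_j)\le\pi_j:=2\phi(z_j)\,\mathbf 1\{|z_j|\le\gamma+1\},$$

which is (iii). The Mills ratio bound $\phi(z)\le(|z|+1)\Phi(z)$ gives $\pi_j\le2(\gamma+2)\Phi(z_j)$. Since $E\Phi(z_j)=\Pr(x_j(q_0)=1)$, and these probabilities sum to at most $k$, we may take $\Lambda=2(\gamma+2)k$.

Now $\beta=O(k^{-3/2})$, so

$$\Lambda\rho_0=O(\ln n),\qquad\chi=O\bigl((\ln n)^{3/2}k^{-1/2}\bigr).$$

The sum of (4) and $1-\Pr(\mathcal E)$ is therefore within the stated bound. Finally, $T([0,\overline\theta])\subseteq J$ implies that all fixed points lie in $J$ and that every run enters $J$ after one call. Proposition 2 gives uniqueness and the bound of $r+3$ calls. The unique local optimum is the global optimum. ■

### 4.2 Matroids

For matroids, condition (ii) follows from the exchange property, and the variances need not be random.

**Theorem 2** *Let $X$ be the set of bases of a matroid of rank $k$, and let $d\in[\alpha,1]^n$ be arbitrary. Let the $c_j$ be independent, with densities at most $\varphi$. For every integer $r\ge2$, with probability at least*

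$$1-2^r\,\frac{\Omega\varphi n}{\alpha k}\,(\alpha k)^{-(r-1)/(2r+2)},$$

*the local optimum is unique, and from every $\theta_0\in[0,\overline\theta]$ Algorithm 1 returns the global optimum after at most $r+2$ calls.*

**Proof :** Adjacent vertices of a matroid base polytope differ by a single exchange [13]. Hence $m(\tau)=2$ and $\Delta(\tau)\le1$. Proposition 2 applies, on an event of probability one, with $J=[0,\overline\theta]$, $q_0=\rho_0=\overline\theta/2$, $L=1$ and $\Lambda=n\varphi$. With $A=\Omega\varphi n/(\alpha k)$, we have

$$\Lambda\rho_0=\frac{A\sqrt{\alpha k}}4,\qquad\chi=\frac A{4\sqrt{\alpha k}}.$$

Substituting in (4) gives the result. ■

The matroid experiments of [4] use $k=n/2$, uniform costs, and variances in a fixed positive range. In that model, Theorem 2 shows that a run makes at most four calls with probability $1-O(n^{-1/6})$. A starting point above $\overline\theta$ adds at most one call.

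## 5 The Frank-Wolfe Type Algorithm on Arbitrary Feasible Sets

We now allow any $X$ and any fixed $d$ as in Section 2. Let $c_j=\bar c_j+\sigma_jg_j$, where $\bar c$ is arbitrary, $\sigma_j>0$, and the $g_j$ are independent standard normal variables. Define

$$\delta=\Bigl(\sum_jd_j^2/\sigma_j^2\Bigr)^{-1/2},\qquad R=\overline\theta-\underline\theta,\qquad\kappa=R/\delta.\tag{6}$$

We assume $R>0$, since otherwise one call solves the problem.

This model arises naturally when $c$ is the average of $M$ independent observations of a normal cost vector with variances $d_j>0$. In that case $\sigma_j^2=d_j/M$, and

$$\kappa\le\frac\Omega2\sqrt{M\,e'd/\underline w}.\tag{7}$$

Let $s=\delta^2\sum_jd_jg_j/\sigma_j$ and $c^0=c-sd$. Then $s$ is normal with mean zero and standard deviation $\delta$, so its density is at most $1/\delta$. It is uncorrelated with $c^0$, and hence independent of $c^0$. Let $\psi$ be the map $T$ for the costs $c^0$, defined on the whole real line. Then

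$$T(\theta)=\psi(s+\theta).$$

Thus, conditionally on $c^0$, the noise translates a fixed nondecreasing step function whose total increase is at most $R$.

**Lemma 3** *Attach to each jump $\tau$ of $\psi$ an interval $A_\tau$ of length $\epsilon$ that depends only on $c^0$. The expected number of jumps with $s\in A_\tau$ and $\tau-s\in[\underline\theta,\overline\theta]$ is at most $2\sqrt n(\kappa+3)\epsilon/\delta$.*

**Proof :** Fix an interval $I$. The event $|s|\le\delta$ has probability above $2/3$ and is independent of $\psi$. On this event, each jump of $\psi$ in $I$ gives a breakpoint within distance $\delta$ of $I$. Since $\sum_jd_j/\sigma_j\le\sqrt n/\delta$, Lemma 1 bounds the expected number of jumps of $\psi$ in $I$ by

$$\frac32\cdot\frac{\sqrt n\,(|I|+2\delta)}{\delta\sqrt{2\pi}}\le\sqrt n\,(|I|/\delta+2).$$

For an integer $l$, let $P_l$ be the maximum density of $s$ on $[l\delta,(l+1)\delta]$. Then $\sum_lP_l\le2/\delta$. When $s$ lies in this interval, every counted jump lies in $[l\delta+\underline\theta,(l+1)\delta+\overline\theta]$, which contains at most $\sqrt n(\kappa+3)$ jumps in expectation. Given $c^0$, the probability that $s\in A_\tau\cap[l\delta,(l+1)\delta]$ is at most $\epsilon P_l$. Summing over $l$ proves the lemma. ■

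**Theorem 3** *In the normal noise model of this section:*

**(a)** *The expected number of locally optimal solutions is at most $1+\kappa$. In particular, Algorithm 1 returns the global optimum with probability at least $1-\kappa$.*

**(b)** *If $\theta_0$ is $\underline\theta$ or $\overline\theta$, the expected number of calls of Algorithm 1 is at most*

$$2+(1+\kappa)\bigl(3+\log_2(\sqrt n(\kappa+3))\bigr).$$

**Proof :** (a) Condition on $c^0$. Let $\psi=y_i$ on $[\tau_{i-1},\tau_i)$, where $y_1<\dots<y_B$, $\tau_0=-\infty$ and $\tau_B=\infty$. The value $y_i$ is a fixed point of $T$ exactly when $\tau_{i-1}-y_i\le s<\tau_i-y_i$. By telescoping, the probabilities of these events sum to

$$1+\sum_{i<B}\Pr(\tau_i-y_{i+1}\le s<\tau_i-y_i)\le1+R/\delta.$$

There is always at least one local optimum, so a second one exists with probability at most $\kappa$.

(b) Let $\theta_0=\underline\theta$. The sequence $t_i=s+\theta_i$ is nondecreasing. Define

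$$F(t)=\sup_{z\le t}\,(z-\psi(z)),\qquad v_i=s-F(t_i).$$

The function $F$ is nondecreasing and depends only on $c^0$. For $z\le t_0$, we have $z-\psi(z)\le t_0-\underline\theta=s$. For $z\in[t_i,t_{i+1}]$, we have $z-\psi(z)\le t_{i+1}-\psi(t_i)=s$. Hence $v_i$ is nonincreasing, and

$$0\le v_i\le s-t_i+\psi(t_i)=\theta_{i+1}-\theta_i\le R.\tag{8}$$

We first count the indices with $v_i\in(a,2a]$, for fixed $a>0$. They are consecutive, and all but the last also have $v_{i+1}\in(a,2a]$. For such an index, (8) shows that $\psi$ increases on $(t_i,t_{i+1}]$ by $\theta_{i+2}-\theta_{i+1}\ge v_{i+1}>a$. Throughout that interval, $s-F(t)\in(a,2a]$. The number of indices is therefore at most

$$1+\frac1a\int\mathbf 1\{s-F(t)\in(a,2a]\}\,d\psi(t).$$

Given $c^0$, the indicator has expectation at most $a/\delta$ for each $t$. The expected number of indices is thus at most $1+\kappa$.

Let $p=\lceil\log_2(2\sqrt n(\kappa+3))\rceil$ and $\epsilon=R2^{-p}$. Taking $a=R/2,\dots,R/2^p$ shows that at most $(1+\kappa)p$ indices have $v_i>\epsilon$, in expectation.

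The number of calls is two plus the number of $i\ge0$ for which $\psi$ has a jump $\tau\in(t_i,t_{i+1}]$. Distinct indices give distinct jumps. If such an index has $v_i\le\epsilon$, then $s\in[F(\tau),F(\tau)+\epsilon]$ and $\tau-s\in[\underline\theta,\overline\theta]$. By Lemma 3, the expected number of these indices is at most $\kappa$. The total is at most $2+(1+\kappa)(p+1)$, which gives the claim.

For $\theta_0=\overline\theta$, apply the same argument to $t\mapsto-\psi(-t)$ and $-s$. The values of $\psi$ at its jumps are immaterial, since almost surely no $t_i$ is a jump. ■

## 6 An Exact Algorithm

When $\kappa$ is not small, Theorem 3 does not exclude several local optima. Bertsimas and Sim [4] suggest bisection to find the best one. We analyze a variant that always splits the interval with the smallest lower bound, in the spirit of Breiman and Cutler [5].

If $\eta(d'x)\in[a,b]$, then (2) at $\theta=a$ gives

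$$G(x)\ge\mathrm{LB}(a,b):=H(a)-\frac{\Omega^2(b-a)^2}{4ab^2}.\tag{9}$$

**Algorithm 2** *Best-first bisection.*

**Input:** $c,d,\Omega,\underline\theta,\overline\theta$, and a routine for the nominal problem.

**Output:** An optimal solution of (1).

**Algorithm:**

1. Make calls at $\underline\theta$ and $\overline\theta$, and start a list with the interval $[\underline\theta,\overline\theta]$. Throughout, let $U$ be the smallest value of $G$ among the solutions found.
2. Delete every listed interval $[a,b]$ with $w(a)=w(b)$.
3. If no listed interval has $\mathrm{LB}<U$, output the best solution found.
4. Otherwise, choose an interval with smallest $\mathrm{LB}$, make a call at its midpoint, replace it by its two halves, and return to Step 2.

**Theorem 4** *In the normal noise model of Section 5, Algorithm 2 stops with probability one and returns an optimal solution of (1). Its expected number of calls is $O(\sqrt{1+\kappa}\,\log(n+\kappa))$, with an absolute constant.*

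**Proof :** Let $x^*$ be optimal and $\theta^*=\eta(d'x^*)$. If $\theta^*$ lies in a deleted interval $[a,b]$, then $x(a)$ is nominally optimal at $\theta^*$, so $U\le H(\theta^*)=G^*$. Otherwise, (9) shows that some listed interval has $\mathrm{LB}\le G^*$. Hence the output is optimal, and every interval that is split satisfies

$$H(a)-G^*\le\frac{\Omega^2\ell^2}{4ab^2}\le\frac{\Omega^2\ell^2}{4a^3},\qquad\ell=b-a.\tag{10}$$

Let $N_p$ be the number of split intervals of length $\ell=R2^{-p}$. The number of calls is $2+\sum_{p\ge0}N_p$. We bound $EN_p$ in two ways.

*A bound that is uniform in $p$.* Condition on $c^0$, and write $H_s$, $G^*(s)$ and $x^*(s)$ for the instance with costs $c^0+sd$. Put $\vartheta(s)=\eta(d'x^*(s))$. For every real $h$,

$$G^*(s+h)\ge G^*(s)+h\,d'x^*(s+h).$$

Adding this inequality to the one with $s$ and $s+h$ interchanged shows that $\vartheta$ is nondecreasing. For every real $h<a$, we also obtain

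$$H_s(a)=H_{s+h}(a-h)-\frac{\Omega^2h}{4a(a-h)}\ge G^*(s)+\frac{\Omega^2h}4\left(\frac1{\vartheta(s+h)^2}-\frac1{a(a-h)}\right).\tag{11}$$

Take $h=\ell/\sqrt{1+\kappa}$ and $q=h+\ell^2/h$. Consider a split interval with $a\ge2q$. Combining (10) and (11) gives

$$\frac1{\vartheta(s+h)^2}\le\frac1{a(a-h)}+\frac{q-h}{a^3}\le\frac1{a(a-q)}\le\frac1{(a-q)^2}.$$

Using $-h$ in (11) gives

$$\frac1{\vartheta(s-h)^2}\ge\frac1{a(a+h)}-\frac{q-h}{a^3}\ge\frac{a-q}{a^3}\ge\frac1{(a+q)^2},$$

where the last inequality uses $a\ge2q$. Thus every split interval has $a\in(0,2q)$ or $\vartheta(s-h)-q\le a\le\vartheta(s+h)+q$. The left endpoints lie on a grid of spacing $\ell$, so

$$N_p\le2+\frac{4q+\vartheta(s+h)-\vartheta(s-h)}\ell.$$

The integral of $\vartheta(s+h)-\vartheta(s-h)$ over all real $s$ is at most $2hR$. Its expectation is therefore at most $2h\kappa$. Since $q/\ell\le2\sqrt{1+\kappa}$, we obtain

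$$EN_p\le12\sqrt{1+\kappa}.\tag{12}$$

*A bound that decays with $p$.* Apply (2) to $x(a)$, and use $G(x(a))\ge G^*$ together with the first inequality in (10). This gives

$$(1-a/T(a))^2\le(1-a/b)^2.$$

Hence $ab/(b+\ell)\le T(a)\le b$, and so $|T(a)-a|\le\ell$.

A split interval has $w(a)\ne w(b)$, so $\psi$ has a first jump $\tau$ in $(s+a,s+b]$. Its left limit there is $\psi(\tau-)=T(a)$. It follows that

$$|s-(\tau-\psi(\tau-))|\le2\ell.$$

Distinct intervals of the same length give distinct jumps. Lemma 3 with $\epsilon=4\ell$ yields

$$EN_p\le8\sqrt n\,\kappa(\kappa+3)\,2^{-p}.\tag{13}$$

Use (12) for $p\le\log_2(8\sqrt n(\kappa+3)^2)$, and (13) for larger $p$. This proves the bound on the expectation, and therefore also almost sure termination. ■

Suppose that the costs are sample means of $M$ normal observations, $\Omega$ is fixed, and $\underline w$ is a constant fraction of $e'd$. By (7), Algorithm 2 then solves the robust problem exactly with $O(M^{1/4}\log(nM))$ nominal problems in expectation, whatever the true means are.

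## 7 Conclusions

For fixed cardinality problems under the random models of Section 4, the algorithm of Bertsimas and Sim solves large instances exactly with four nominal problems, with high probability. For arbitrary feasible sets under normal cost noise, logarithmically many nominal problems suffice in expectation when $\kappa$ is bounded. These bounds count calls, so they apply whether or not the nominal problem is polynomially solvable.

We have not proved matching lower bounds in the random models. It also remains open whether Theorem 1 extends to a broad class of non-normal costs.
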